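# Multi-Environment POMDPs: Model Equivalences from a Single Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-environment POMDP (ME-POMDP) asks for one policy that does well in the worst of finitely many POMDPs. Bovy et al. (2025) proved that this model is equivalent to a POMDP with an adversarial initial state, that it embeds in one-sided stochastic games, and that its environments may be assumed to share their transitions or their observations. We give a shorter proof of these results. First, we derive all four of their reductions, with the original constructions, from one elementary induction. Second, we use the same induction to obtain equivalent models without a dummy round, a translation of policies, or an exponential product. In particular, $n$ environments on a state set $S$ can be replaced by $n$ environments on $n|S|$ states that differ only in their rewards.

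## 1 Introduction

A partially observable Markov decision process (POMDP) describes an agent that controls a state it cannot see [9]. If there are several candidate models and no prior over them, it is natural to judge a policy by its least favorable model. The resulting object is a *multi-environment POMDP* (ME-POMDP).

The main result of Bovy et al. [1] locates this class between POMDPs and one-sided partially observable stochastic games (POSGs). Their Theorem 1, which carries the principal argument, turns an *adversarial-belief POMDP* (AB-POMDP) into a POSG. Their Theorems 2 and 3 adapt that argument to pass between AB-POMDPs and ME-POMDPs. Their Theorem 4 makes the transitions common to all environments, at exponential cost.

The first three reductions prepend a dummy round. The original proof lifts each policy to the longer model, writes out the two stochastic processes, and identifies them after reindexing time. Because the lift is not surjective, a second argument decomposes the other policies according to feasible and infeasible histories.

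**Contributions.** We replace this comparison of processes by the one-step recursion for the value of a policy.

1. **One proof for four reductions.** Conditioning on the first round replaces a policy by its continuation. After a dummy round, that continuation is exactly the translated policy of [1]. We can therefore start from an *arbitrary* policy of the new model and compute its value in one line, with no second argument. The only input is Lemma 1, whose inductive step consists of two equalities. This proves Theorems 1–4 of [1] in full, for randomized history-dependent policies and for both finite and discounted infinite horizons.

2. **Reductions without a dummy round.** Lemma 1 also gives a direct route to the equivalence, in which actions, observations, horizon and policies all stay unchanged (Theorem 5). A single model of polynomial size has both common transitions and common observations. Table 1 compares the two routes.

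| Target class | Theorems of [1] used | States in [1] | Rounds added in [1] | States in Theorem 5 |
|---|---|---|---|---|
| AB-POMDP | 2 | $2nm+n$ | 1 | $nm+n$ |
| One-sided POSG | 2, 1 | $4nm+2n+1$ | 2 | $nm+1$ |
| Common observations | 2, 3 | $4nm+2n+1$ | 2 | $nm$ |
| Common transitions | 2, 3, 4 | $(4nm+2n+1)^n$ | 2 | $nm$ |

*Table 1: Reductions from an ME-POMDP with $n$ environments and $m$ states. Theorem 5 adds no rounds.*

## 2 Related Work

The statements and constructions of Theorems 1–4 are due to Bovy et al. [1], as is the observation that only the adversary's first move matters. Later work on the complexity of ME-POMDPs cites these reductions [2, 3], and we know of no other proof of them. Brice et al. [3, Remark 2] list a model with several reward functions among the equivalent formulations, and attribute the equivalence to [1]. However, the corresponding construction in [1] varies the observations as well as the rewards. Theorem 5(c) supplies a construction for the statement in that remark.

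Our tools are classical. The recursion is the usual evaluation of a policy tree [9]. Lemma 1 is a form of value preservation under homomorphism or bisimulation, notions developed for MDPs in [6, 10] and under partial observability in [4, 11]. Our version allows a reward scale and an opponent, and we prove it from the definitions. Storing a random environment index in the hidden state is also standard [5], and is called a hidden mixture in [2]. We combine it with inverse-probability weighting [8] to recover the value of each environment separately.

## 3 Preliminaries

For a finite set $X$, let $\Delta(X)$ be its probability simplex and $X^*$ its set of finite words, with empty word $\epsilon$. We write $\delta_x$ for a point mass, $\mu\times\mu'$ for a product distribution, and $[n]=\{1,\dots,n\}$. All state, action and observation sets are finite and nonempty.

**Definition 1 (POMDP).** A POMDP $\mathcal N=(S,A,Z,T,O,R,b,\gamma,H)$ has states $S$, actions $A$, observations $Z$, maps
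$$T\colon S\times A\to\Delta(S),\qquad O\colon S\times A\to\Delta(Z),\qquad R\colon S\times A\to\mathbb R,$$
an initial distribution $b$, a discount $\gamma\in[0,1]$, and a horizon $H\in\{1,2,\dots\}\cup\{\infty\}$. If $H=\infty$, then $\gamma<1$.

Action $a$ in state $s$ earns $R(s,a)$ and produces a next state and an observation with probability
$$P(s',z\mid s,a)=T(s,a)(s')\,O(s',a)(z).$$
A policy is a map $\pi\colon(A\times Z)^*\to\Delta(A)$, so the agent does not observe rewards. Its value is $V^\pi_{\mathcal N}=\mathbb E\big[\sum_{t=1}^H\gamma^{t-1}R(s_t,a_t)\big]$, where $s_1\sim b$.

### 3.1 One-Sided Games

**Definition 2 (POSG [1, 7]).** A one-sided POSG $\mathcal G=(\hat S,A,U,\hat Z,\hat T,\hat O,\hat R,\hat b,\gamma,H)$ is specified like a POMDP, except that $\hat T$, $\hat O$ and $\hat R$ also depend on an action $u\in U$ of a second player, *nature*.

Put $\hat P(x',z\mid x,a,u)=\hat T(x,a,u)(x')\,\hat O(x',a,u)(z)$. The agent and nature move simultaneously, using policies
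$$\sigma\colon(A\times\hat Z)^*\to\Delta(A),\qquad \nu\colon(\hat S\times A\times U\times\hat Z)^*\times\hat S\to\Delta(U).$$
The expected discounted reward is $V_{\mathcal G}^{\sigma,\nu}$, and the value of $\sigma$ is $V^\sigma_{\mathcal G}=\inf_\nu V_{\mathcal G}^{\sigma,\nu}$. We regard a POMDP as a POSG in which nature has one action, and then omit $\nu$.

In every model, the optimal value $V^*$ is the supremum of the values of the agent's policies.

### 3.2 Evaluating Policies

Let $w_k(x,\sigma,\nu)$ be the expected discounted reward of the first $k$ rounds of a game started in $x$. After a first round $(x,a,u,z)$, the players follow the continuations $\sigma_{az}(h)=\sigma(a,z,h)$ and $\nu'(g)=\nu(x,a,u,z,g)$. We have $w_0=0$, and conditioning on the first round gives
$$w_{k+1}(x,\sigma,\nu)=\mathbb E\big[\hat R(x,a,u)+\gamma\,w_k(x',\sigma_{az},\nu')\big].\tag{1}$$
Here $a\sim\sigma(\epsilon)$ and $u\sim\nu(x)$ are independent, and $(x',z)\sim\hat P(\cdot\mid x,a,u)$.

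For the POMDP from which a reduction starts, we write $v_k$ in place of $w_k$. The recursion reads
$$v_{k+1}(s,\pi)=\mathbb E\big[R(s,a)+\gamma\,v_k(s',\pi_{az})\big],\tag{2}$$
with $a\sim\pi(\epsilon)$ and $(s',z)\sim P(\cdot\mid s,a)$.

Values are obtained by averaging over the initial state and taking $k$ to be the horizon. For an infinite horizon we let $k\to\infty$, which is valid because rewards are bounded and $\gamma<1$. Identities that hold for every $k$ therefore cover both settings.

## 4 Reductions Between the Models

We state one lemma and then the four reductions, numbered as in [1].

### 4.1 Copies of a POMDP

Every reduction contains a region that, once entered, imitates the original POMDP step by step.

**Definition 3 (Copy).** Let a POSG $\mathcal G$ and a POMDP $\mathcal N$ share $A$ and $\gamma$, with $Z\subseteq\hat Z$, and let $c\in\mathbb R$. A set $X\subseteq\hat S$ with a map $\phi\colon X\to S$ is a *$c$-copy* of $\mathcal N$ if, for all $x\in X$, $a\in A$ and $u\in U$:

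- **(C1)** $\hat R(x,a,u)=c\,R(\phi(x),a)$;
- **(C2)** if $(x',z)\sim\hat P(\cdot\mid x,a,u)$, then $x'\in X$ almost surely and $(\phi(x'),z)\sim P(\cdot\mid\phi(x),a)$.

Initial distributions and horizons play no part in this definition.

**Lemma 1.** *In a $c$-copy, for all $k\ge0$, all $x\in X$ and all policies $\sigma,\nu$,*
$$w_k(x,\sigma,\nu)=c\,v_k(\phi(x),\sigma),$$
*where $\sigma$ is restricted to $(A\times Z)^*$ on the right.*

The reason is that (C1) and (C2) turn (1) into $c$ times (2). Appendix A.1 gives the induction.

### 4.2 Adversarial Beliefs

**Definition 4 (AB-POMDP).** An AB-POMDP $\mathsf M=(S,A,Z,T,O,R,B,\gamma,H)$ has a set $B\subseteq\Delta(S)$ in place of an initial distribution. Each $b\in B$ gives a POMDP $\mathsf M_b$, and $V^\pi_{\mathsf M}=\inf_{b\in B}V^\pi_{\mathsf M_b}$.

The reductions of [1] concern $B=\Delta(Q)$ for a nonempty set $Q\subseteq S$. Since $V^\pi_{\mathsf M_b}$ is linear in $b$,
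$$V^\pi_{\mathsf M}=\min_{b\in\Delta(Q)}V^\pi_{\mathsf M_b}=\min_{q\in Q}V^\pi_{\mathsf M_{\delta_q}}.\tag{3}$$

Theorems 1–3 share the following conventions. They divide by $\gamma$, so they presuppose $\gamma>0$. The symbols $\bot$ and $\top$ are fresh. The new model has agent actions $A$, observations $Z\cup\{\top\}$, discount $\gamma$ and horizon $H+1$, where $\infty+1=\infty$. Its start states allow the agent only one action $\lozenge\in A$, so its policies are the maps $\sigma$ with $\sigma(\epsilon)=\delta_\lozenge$. The *translation* of $\sigma$ is the policy
$$\pi(h)=\sigma(\lozenge,\top,h),\qquad h\in(A\times Z)^*.\tag{4}$$
Thus $\pi$ is the continuation $\sigma_{\lozenge\top}$, restricted to the original observations.

In the first reduction, nature uses the dummy round to choose the initial state.

**Theorem 1 ([1]).** *Let $\mathsf M$ be an AB-POMDP with belief set $\Delta(Q)$. Let $\mathcal G$ be the POSG on $\{\bot\}\cup(S\times\{1,2\})$ that starts in $\bot$, gives nature the action set $Q$, and responds to the action pair $(a,q)$ as follows.*

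| State | Transition from it | Reward in it | Observation on entering it |
|---|---|---|---|
| $\bot$ | $\delta_{(q,1)}$ | $0$ | $\delta_\top$ |
| $(s,1)$ | $T(s,a)\times\delta_2$ | $R(s,a)/\gamma$ | $\delta_\top$ |
| $(s,2)$ | $T(s,a)\times\delta_2$ | $R(s,a)/\gamma$ | $O(s,a)$ |

*Every agent policy $\sigma$ and its translation $\pi$ satisfy $V^\sigma_{\mathcal G}=V^\pi_{\mathsf M}$. Moreover, $V^*_{\mathcal G}=V^*_{\mathsf M}$.*

The last two rows form a $1/\gamma$-copy of the original dynamics. The proof, in Appendix A.1, applies (1) once to the first row.

### 4.3 Multiple Environments

**Definition 5 (ME-POMDP).** An ME-POMDP $\mathcal M$ is a family of POMDPs $\mathcal M_i=(S,A,Z,T_i,O_i,R_i,b_i,\gamma,H)$, $i\in[n]$. The value of a policy is $V^\pi_{\mathcal M}=\min_iV^\pi_{\mathcal M_i}$.

The second reduction gives each environment its own start state.

**Theorem 2 ([1]).** *Let $\mathcal M$ be an ME-POMDP. Let $\hat{\mathsf M}$ be the AB-POMDP on $(\{\bot\}\times[n])\cup(S\times[n]\times\{1,2\})$ with belief set $\Delta(\{\bot\}\times[n])$ and the following response to action $a$.*

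| State | Transition from it | Reward in it | Observation on entering it |
|---|---|---|---|
| $(\bot,i)$ | $b_i\times\delta_i\times\delta_1$ | $0$ | $\delta_\top$ |
| $(s,i,1)$ | $T_i(s,a)\times\delta_i\times\delta_2$ | $R_i(s,a)/\gamma$ | $\delta_\top$ |
| $(s,i,2)$ | $T_i(s,a)\times\delta_i\times\delta_2$ | $R_i(s,a)/\gamma$ | $O_i(s,a)$ |

*Every policy $\sigma$ and its translation $\pi$ satisfy $V^\sigma_{\hat{\mathsf M}}=V^\pi_{\mathcal M}$. Moreover, $V^*_{\hat{\mathsf M}}=V^*_{\mathcal M}$.*

### 4.4 Restricted Models

Following [1], an ME-POMDP is a *partially observable multi-environment MDP* (PO-MEMDP) if its environments share $O$. It is a *multi-observation POMDP* (MO-POMDP) if they share $T$ and $b$. Rewards may vary in both classes. (The later paper [2] uses a narrower definition of MO-POMDP, with common rewards.)

**Theorem 3 ([1]).** *Let $\mathsf M$ and $\mathcal G$ be as in Theorem 1. Let $\hat{\mathcal M}$ be the PO-MEMDP whose environment $q\in Q$ is obtained from $\mathcal G$ by fixing nature's action to $q$. Every policy $\sigma$ and its translation $\pi$ satisfy $V^\sigma_{\hat{\mathcal M}}=V^\pi_{\mathsf M}$. Moreover, $V^*_{\hat{\mathcal M}}=V^*_{\mathsf M}$.*

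The last reduction runs all environments in parallel and adds no round.

**Theorem 4 ([1]).** *Let $\mathcal M$ be a PO-MEMDP. Let $\hat{\mathcal M}$ be the MO-POMDP on $S^n$ with the same $A,Z,\gamma,H$, initial distribution $b_1\times\dots\times b_n$, and*
$$\hat T(\mathbf s,a)=T_1(s_1,a)\times\dots\times T_n(s_n,a),\quad \hat O_i(\mathbf s,a)=O(s_i,a),\quad \hat R_i(\mathbf s,a)=R_i(s_i,a).$$
*The two models have the same policies, and $V^\pi_{\hat{\mathcal M}}=V^\pi_{\mathcal M}$ for each of them.*

Here the whole state space of $\hat{\mathcal M}_i$ is a $1$-copy of $\mathcal M_i$. Appendix A.1 contains the proofs of Theorems 2–4.

## 5 Reductions Without a Dummy Round

Two observations simplify the constructions themselves. First, moves are simultaneous, so nature can choose the environment while the agent takes its first real action. Second, rewards are unobserved. Chance can therefore choose which environment is played, while the adversary chooses only which environment is paid.

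Given an ME-POMDP $\mathcal M$, place its environments side by side on $S\times[n]$. Under action $a$, state $(s,j)$ has transition $T_j(s,a)\times\delta_j$, reward $R_j(s,a)$, and observation distribution $O_j(s,a)$ on entry. Call this the *union*. Average the first round of environment $i$ over its initial state:
$$\bar T_i(a)=\sum_s b_i(s)\,\big(T_i(s,a)\times\delta_i\big),\qquad \bar R_i(a)=\sum_s b_i(s)\,R_i(s,a).$$

**Theorem 5.** *Let $\mathcal M$ be an ME-POMDP, possibly with $\gamma=0$. Keep $A,Z,\gamma,H$ and build the following models from the union.*

- **(a) A POSG.** *Add a start state $\bot$ and give nature the actions $[n]$. At $\bot$, the pair $(a,i)$ has transition $\bar T_i(a)$ and reward $\bar R_i(a)$. Elsewhere nature's action is ignored.*
- **(b) An AB-POMDP.** *Add states $\bot_1,\dots,\bot_n$ and take the belief set $\Delta(\{\bot_1,\dots,\bot_n\})$. At $\bot_i$, action $a$ has transition $\bar T_i(a)$ and reward $\bar R_i(a)$.*
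- **(c) An ME-POMDP in which only rewards vary.** *Start every environment from $\frac1n\sum_j b_j\times\delta_j$. In environment $i$, the reward at $(s,j)$ is $nR_i(s,a)$ if $j=i$, and $0$ otherwise.*

*In each of these models, every policy $\pi$ has value $V^\pi_{\mathcal M}$.*

The added states are never entered, so their observation distributions are arbitrary. The proof is in Appendix A.2 and does not use Theorems 1–4.

Model (c) is both a PO-MEMDP and an MO-POMDP. Conversely, both classes consist of ME-POMDPs, and (3) identifies an AB-POMDP over $\Delta(Q)$ with the ME-POMDP $(\mathsf M_{\delta_q})_{q\in Q}$. Hence these four classes reduce to one another, and to one-sided POSGs, with polynomial size and with the identity map on policies. In particular, optimal policies are preserved within any prescribed set of policies, such as those with a given memory bound.

## 6 Conclusion

The four reductions of Bovy et al. follow from one induction on the number of rounds. The same induction shows that the model classes are equivalent without any change of policy, and that all model uncertainty can be moved into the rewards at polynomial cost.

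**Limitations.** Theorem 5(c) scales rewards by $n$ and preserves their expectations. Unlike Theorem 4, it does not preserve the distribution of observations in each environment. Theorem 3 also retains a separate use, since its environments differ only in their transitions. We do not revisit the algorithms of [1] and make no claim about solver performance.

## A Complete Proofs

### A.1 Proofs from Section 4

**Proof of Lemma 1.** We induct on $k$, for all $x\in X$, $\sigma$ and $\nu$ at once. Both sides vanish for $k=0$. For the inductive step,
$$w_{k+1}(x,\sigma,\nu)=c\,\mathbb E\big[R(\phi(x),a)+\gamma\,v_k(\phi(x'),\sigma_{az})\big]=c\,v_{k+1}(\phi(x),\sigma).$$
The first equality is (1), combined with (C1) and the hypothesis at $x'\in X$. The second is (2): by (C2), given $(a,u)$, the pair $(\phi(x'),z)$ has law $P(\cdot\mid\phi(x),a)$ whatever $u$ is. $\square$

**Proof of Theorem 1.** From $(s,j)$ the game pays $R(s,a)/\gamma$, moves to $(s',2)$ with $s'\sim T(s,a)$, and emits $z\sim O(s',a)$. So $S\times\{1,2\}$, with $\phi(s,j)=s$, is a $1/\gamma$-copy of the dynamics of $\mathsf M$.

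At $\bot$ the agent plays $\lozenge$, earns $0$ and sees $\top$, and the next state is $(q,1)$ with $q\sim\nu(\bot)$. By (1), Lemma 1 and (4),
$$w_{k+1}(\bot,\sigma,\nu)=\gamma\,\mathbb E\big[w_k((q,1),\sigma_{\lozenge\top},\nu')\big]=\mathbb E_{q\sim\nu(\bot)}\big[v_k(q,\pi)\big].$$
Taking $k=H$, or $k\to\infty$, gives
$$V_{\mathcal G}^{\sigma,\nu}=V^\pi_{\mathsf M_{\nu(\bot)}}.\tag{5}$$
As $\nu$ varies, $\nu(\bot)$ ranges over all of $\Delta(Q)$. Minimizing (5) therefore gives $V_{\mathcal G}^\sigma=V^\pi_{\mathsf M}$.

Every policy $\pi$ is a translation: define $\sigma$ by (4), and let it play $\lozenge$ on all other histories. The two models thus have the same set of policy values, so their optimal values agree. $\square$

**Proof of Theorem 2.** For each $i$, the set $S\times\{i\}\times\{1,2\}$, projected to $S$, is a $1/\gamma$-copy of $\mathcal M_i$ by the last two rows of its table. Write $v^i_k$ for the $k$-round values of $\mathcal M_i$. By (1), Lemma 1 and (4),
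$$w_{k+1}((\bot,i),\sigma)=\gamma\,\mathbb E_{s\sim b_i}\big[w_k((s,i,1),\sigma_{\lozenge\top})\big]=\mathbb E_{s\sim b_i}\big[v^i_k(s,\pi)\big].$$
Hence $\sigma$ earns $V^\pi_{\mathcal M_i}$ from $(\bot,i)$, and (3) gives $V^\sigma_{\hat{\mathsf M}}=V^\pi_{\mathcal M}$. The optimal values agree because every $\pi$ is a translation. $\square$

**Proof of Theorem 3.** Apply (5) to the policy of nature that always plays $q$. This gives $V^\sigma_{\hat{\mathcal M}_q}=V^\pi_{\mathsf M_{\delta_q}}$. Minimize over $q$ and use (3). The optimal values agree because every $\pi$ is a translation. $\square$

**Proof of Theorem 4.** The models share $A$ and $Z$, and hence their policies. In $\hat{\mathcal M}_i$, sum the one-step probability $O(s_i',a)(z)\prod_jT_j(s_j,a)(s_j')$ over the coordinates $s'_j$ with $j\ne i$. The result is $T_i(s_i,a)(s_i')\,O(s_i',a)(z)$. The reward is $R_i(s_i,a)$, so $S^n$ with $\phi(\mathbf s)=s_i$ is a $1$-copy of $\mathcal M_i$. Initially $s_i\sim b_i$, and Lemma 1 gives $V^\pi_{\hat{\mathcal M}_i}=V^\pi_{\mathcal M_i}$ for every $i$. $\square$

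### A.2 Proof from Section 5

**Proof of Theorem 5.** In (a) and (b), each layer $S\times\{i\}$ is a $1$-copy of $\mathcal M_i$. In (b), we apply (1) and Lemma 1, expand $\bar T_i$ and $\bar R_i$, and then apply (2):
$$w_{k+1}(\bot_i,\pi)=\sum_s b_i(s)\,\mathbb E\big[R_i(s,a)+\gamma\,v^i_k(s',\pi_{az})\big]=\sum_s b_i(s)\,v^i_{k+1}(s,\pi).$$
The expectation is over one round of $\mathcal M_i$ from $s$ under $\pi$. In (a), the same calculation holds conditionally on nature's first action $i$, because that action is independent of the agent's first action.

Both models therefore pay $\sum_i p(i)V^\pi_{\mathcal M_i}$, where $p$ is $\nu(\bot)$ in (a) and the initial belief in (b). The minimum over $p\in\Delta([n])$ is $V^\pi_{\mathcal M}$.

In environment $i$ of (c), layer $i$ is an $n$-copy of $\mathcal M_i$, and every other layer $j$ is a $0$-copy of $\mathcal M_j$. Each layer has initial probability $1/n$. By Lemma 1, the value of $\pi$ in this environment is $\frac1n\cdot nV^\pi_{\mathcal M_i}=V^\pi_{\mathcal M_i}$. Minimizing over $i$ gives $V^\pi_{\mathcal M}$. $\square$
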